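# EXACT MULTIPLIER RULES FOR IRREGULAR INEQUALITY CONSTRAINTS AND CONVEX HULLS OF THREE QUADRATIC INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many inequality constraints in $\mathbb R^n$ that are second-order regular in the sense of Izmailov and Solodov, and ask when the dual of the tangent cone can be described exactly by conic multipliers. For at most three active constraints, nonnegative scalars and two Lorentz cones always suffice. For four constraints, we give an explicit quadratic system in $\mathbb R^{24}$ that has no such description over any semidefinite cone, or even over any hyperbolicity cone. The system comes from a compact set defined by three quadratic inequalities whose convex hull is not a projection of an affine section of a hyperbolicity cone. The same construction gives a quadratic function whose convex envelope over the intersection of two ellipsoids in $\mathbb R^{22}$ has no semidefinite or hyperbolic representation. The proof rests on an obstruction to conic representations that does not involve sums of squares.

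**Key words.** tangent cone, second-order regularity, optimality conditions, quadratic inequalities, semidefinite representation, hyperbolicity cone

**AMS subject classifications.** 90C30, 90C46, 90C22, 14P10

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be twice differentiable at a point $\bar x$ of the set
$$D=\{x\in\mathbb R^n\mid F(x)\le 0\}. \tag{1.1}$$
We discard the inactive constraints, so that $F(\bar x)=0$. Every direction tangent to $D$ at $\bar x$ belongs to the cone
$$H_2=\{h\mid F'(\bar x)h\le0,\ \ F''(\bar x)[h]^2\in\mathbb R^m_-+\operatorname{Im}F'(\bar x)\}. \tag{1.2}$$
We call the constraints *second-order regular at* $\bar x$ if for every $h\in H_2\setminus\{0\}$ there exist $\bar h,\bar\xi\in\mathbb R^n$ such that
$$F'(\bar x)\bar h\le0,\qquad F'(\bar x)\bar\xi+F''(\bar x)[h,\bar h]<0. \tag{1.3}$$
Izmailov and Solodov [14] proved that $H_2$ is then exactly the tangent cone. Hence the inclusion
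$$f'(\bar x)\in H_2^* \tag{1.4}$$
is necessary for $\bar x$ to be a local minimizer of a differentiable function $f$ on $D$. It is sufficient if $f'(\bar x)$ is interior to $H_2^*$.

To turn (1.4) into a multiplier rule, one has to evaluate the dual cone $H_2^*$. This is singled out in [14, section 3] as a very hard problem. The multipliers obtained there are attached to a critical direction, which depends on the objective. We ask when there is a description of $H_2^*$ which, like the Karush–Kuhn–Tucker system, is convex and serves all objectives at once.

**Definition 1.1.** Let $K$ be a finite-dimensional closed convex cone. The constraints admit an *exact multiplier rule over* $K$ if there are linear maps $A$ and $B$ such that
$$H_2^*=\{A^*y\mid y\in K^*,\ B^*y=0\}. \tag{1.5}$$

Under the Mangasarian–Fromovitz condition, (1.5) holds with $K=\mathbb R^m_-$, $A=F'(\bar x)$, and $B=0$. In the irregular case $H_2^*$ need not be polyhedral. We therefore let $K$ be any hyperbolicity cone. This class contains the orthants, the Lorentz cones, the semidefinite cones, and their products. The size of $K$ is not restricted, and $K$, $A$, $B$ may depend on $F$ in any way.

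For second-order regular constraints, we determine the values of $m$ for which such a rule always exists. It does for $m\le3$ (Theorem 2.1); this part adapts Yildiran's theorem on two quadratic inequalities [22]. Our main result, Theorem 4.2, is that for $m=4$ there may be no rule over any hyperbolicity cone. It also shows that three quadratic inequalities can define a compact set whose convex hull has no semidefinite representation.

Section 3 develops the obstruction, and section 4 realizes it with three quadratic inequalities. Section 5 compares the results with earlier work. Section 6 treats the two-trust-region problem and perturbed data.

We use the following notation. The dual of a cone $C$ is $C^*=\{y\mid\langle y,z\rangle\ge0\ \ \forall z\in C\}$, and $\operatorname{cone}$ denotes the convex conic hull. A homogeneous polynomial $p$ is *hyperbolic* with respect to $e$ if $p(e)\ne0$ and, for every $z$, all roots of $\lambda\mapsto p(z-\lambda e)$ are real. These roots are the *eigenvalues* of $z$. The *hyperbolicity cone* consists of the points with nonnegative eigenvalues, and its *degree* is that of $p$. A *hyperbolic shadow* is a set of the form
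$$\{v\mid \exists\, w:\ a_0+Av+Bw\in K\}, \tag{1.6}$$
where $K$ is a hyperbolicity cone. Every semidefinite representable set has this form.

A cone $C$ has a *proper hyperbolic lift* if $C=\pi(K)$, where $K$ is a hyperbolicity cone, $\pi$ is linear, and $K\cap\ker\pi=\{0\}$. A *base* of a closed convex cone $K$ is a set $\{z\in K\mid \ell(z)=1\}$, where $\ell$ is linear and positive on $K\setminus\{0\}$. Bases are compact.

A closed convex cone $K$ is *nice* if $K^*+\mathcal F^\perp$ is closed for every face $\mathcal F$. Equivalently, every linear functional that is nonnegative on a face agrees on that face with an element of $K^*$. The appendix contains the facts we need about hyperbolicity cones and semialgebraic functions.

## 2. Multiplier rules for at most three constraints

We use Yuan's lemma [23]: if two quadratic forms on a finite-dimensional space are never both negative, then some convex combination of them is positive semidefinite.

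**Theorem 2.1.** *Let $m\le3$, and let the constraints in (1.1) be second-order regular at $\bar x$. Then (1.5) holds with $B=0$ and with $K$ a product of half-lines and at most two Lorentz cones.*

*Proof.* All derivatives are taken at $\bar x$. Put $N=\{y\ge0\mid (F')^*y=0\}$. By the Farkas lemma, the second condition in (1.2) means that $\langle y,F''[h]^2\rangle\le0$ for all $y\in N$. Let $I$ be the union of the supports of the elements of $N$, and let
$$V=\{h\mid F_i'h=0\ \ \forall i\in I\}.$$
Then $F'h\le0$ implies $h\in V$. By Tucker's theorem of the alternative, some $\hat h\in V$ satisfies $F_i'\hat h<0$ for all $i\notin I$.

If $I$ is empty or $H_2=\{0\}$, then $H_2^*$ is polyhedral. If $I$ contains all indices, then $H_2=-H_2$, and $H_2^*$ is a subspace. Half-lines suffice in these cases.

Otherwise $1\le|I|\le2$, and $N$ has one or two nonzero generators $y^j$. Let $H$ be the open subset of $V$ on which the forms $\langle y^j,F''[h]^2\rangle$ and the functionals $F_i'h$, $i\notin I$, are negative. If $h\in H_2\setminus\{0\}$, then (1.3) gives $h+s\bar h+s^2\hat h\in H$ for small $s>0$. Hence $H_2=\operatorname{cl}H$. Moreover,
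$$H=\{h\in V\mid \ell(h)>0,\ Q_0(h)<0,\ Q_1(h)<0\}$$
for a linear functional $\ell$ and quadratic forms $Q_0,Q_1$. This is clear if only one index lies outside $I$. If two do, then $N$ has one generator, and we replace the two linear inequalities $\ell_1>0$, $\ell_2>0$ by $\ell_1+\ell_2>0$, $-\ell_1\ell_2<0$.

Put $Q_\lambda=(1-\lambda)Q_0+\lambda Q_1$. If $Q_\lambda$ has exactly one negative eigenvalue, then $\{Q_\lambda<0\}$ consists of two opposite open convex cones. Two of its points lie in the same cone if and only if the associated bilinear form is nonpositive on them. Let $\Lambda$ be the set of $\lambda\in[0,1]$ such that $Q_\lambda$ has exactly one negative eigenvalue and $H$ lies in one of these two cones, denoted by $L_\lambda$. Since every $Q_\lambda$ is negative on $H$, the criterion just stated shows that $\Lambda$ is closed.

Let $c$ be a linear functional on $V$ that is nonnegative on $H$ and is not a multiple of $\ell$. Then $c>0$ on $H$. No $h\in\ker c$ makes both $Q_0$ and $Q_1$ negative, since a small perturbation within $\ker c$ and a possible change of sign would put $h$ in $H$. By Yuan's lemma, some $Q_\lambda$ is nonnegative on $\ker c$. It has exactly one negative eigenvalue, and $c$ has opposite signs on the two components of $\{Q_\lambda<0\}$. Thus $\lambda\in\Lambda$ and $c\in L_\lambda^*$.

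Let $L_-$ and $L_+$ correspond to the least and the greatest elements of $\Lambda$. The convex set $L_-\cap L_+$ contains $H$, and $Q_\lambda$ is negative on it. Hence it lies in $L_\lambda$, and
$$c\in(L_-\cap L_+)^*=L_-^*+L_+^*.$$
The equality holds because the two open cones intersect. The dual of $H$ in $V$ is therefore $\mathbb R_+\ell+L_-^*+L_+^*$, where the last two terms are omitted if $\Lambda$ is empty. Each $L_\pm^*$ is a linear image of a Lorentz cone. Adding $V^\perp$ completes the proof. □

## 3. An obstruction to conic representations

Denote the coordinates of $\mathbb R^{12}$ by $(X_0,\dots,X_6,Y_0,\dots,Y_3,T)$. Put $\nu=X_0+X_6+T$ and
$$\mu(\alpha,b,\tau)=(1,\alpha,\dots,\alpha^6,\ b,\alpha b,\alpha^2b,\alpha^3b,\ \tau).$$
Let $\Sigma_\infty$ be the segment joining the unit vectors of the coordinates $X_6$ and $T$. In the hyperplane $\nu=1$, define
$$\Sigma_-=\left\{\frac{\mu(\alpha,b,b^2)}{1+\alpha^6+b^2}\ \middle|\ \alpha\in\mathbb R,\ |b|\le1\right\},$$
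$$\Sigma_+=\left\{\frac{\mu(\alpha,b,\tau)}{1+\alpha^6+\tau}\ \middle|\ \alpha\in\mathbb R,\ |b|\le1,\ \tau\ge b^2\right\}\cup\Sigma_\infty .$$
If $|b|\le 1$, $\tau\ge0$, and $\alpha^6+\tau\to\infty$, then all limit points of the last quotient lie in $\Sigma_\infty$. In particular, $\Sigma_+$ is compact.

**Theorem 3.1.** *Let $\Sigma$ be a compact set with $\Sigma_-\subset\Sigma\subset\Sigma_+$. Then $\operatorname{conv}\Sigma$ is not a linear image of a base of a nice semialgebraic closed convex cone.*

The proof uses a cubic curve that touches the strip $|b|\le1$ from outside and enters it nearby. Niceness gives an identity along the part of the curve inside the strip. Analytic continuation carries this identity back to the point of tangency, where it conflicts with a sign condition.

*Proof.* Suppose that $\operatorname{conv}\Sigma=\pi(G)$, where $\pi$ is linear and $G$ is a base of such a cone $K$. For $(\alpha,c)\in(0,1)^2$, let $z(\alpha,c)$ be the point of least norm in $K$ satisfying
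$$\pi z(\alpha,c)=\mu\big(\alpha,c-1,(c-1)^2\big).$$
This map is semialgebraic. It is bounded because $G$ is compact. By Lemma A.5, there exist $\alpha_0\in(0,1)$, a small $\delta>0$, an integer $k\ge1$, and a holomorphic map $Z$ on the bidisc $|\alpha-\alpha_0|<\delta$, $|s|<\delta$, such that
$$Z(\alpha,s)=z(\alpha,s^k)\quad\text{for real }\alpha\text{ and }s>0.$$
Since $K$ is closed, $Z(\alpha,0)\in K$ for real $\alpha$.

Choose $\kappa>0$ with $2\kappa<\delta$ and $12\kappa^3<\delta^k$. Set
$$\alpha_1=\alpha_0+\kappa,\qquad g(\alpha)=(\alpha-\alpha_0)^2(\alpha-\alpha_1).$$
Then $|g|<\delta^k$ on the complex disc $\Delta=\{|\alpha-\alpha_0|<2\kappa\}$. Define linear functionals $f_0,f_1$ on $\mathbb R^{12}$ by
$$f_0(\mu(\alpha,b,\tau))=\tau-b^2+\big(b+1-g(\alpha)\big)^2,\qquad f_1(\mu(\alpha,b,\tau))=\alpha-\alpha_0 .$$
The first definition is legitimate because the terms in $b^2$ cancel and $g$ is cubic.

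We have $f_0\ge0$ on $\Sigma_+$ and $f_0=1$ on $\Sigma_\infty$. At a zero of $f_0$ in $\Sigma_+$ we have $g(\alpha)=b+1\ge0$, so $\alpha=\alpha_0$ or $\alpha\ge\alpha_1$. In both cases $f_1\ge0$. Consequently, $f_1\circ\pi$ is nonnegative on the face
$$\mathcal F=\{z\in K\mid f_0(\pi z)=0\}.$$
Since $K$ is nice, some $y\in K^*$ agrees with $f_1\circ\pi$ on $\mathcal F$. The function $\varphi=\sum_i y_iZ_i$ is holomorphic on the bidisc, and
$$\varphi(\alpha,0)\ge0\quad\text{for real }\alpha. \tag{3.1}$$

Since $g'(\alpha_1)>0$, the function $g$ has a local holomorphic inverse $\chi$ with $\chi(0)=\alpha_1$, which is real on the real axis. For small $s>0$, the point $z(\chi(s^k),s^k)$ belongs to $\mathcal F$. Hence
$$\varphi(\chi(s^k),s)=\chi(s^k)-\alpha_0. \tag{3.2}$$
By the identity theorem, (3.2) holds for all small complex $s$.

Define a holomorphic function $\Phi(\alpha,c)$ on $|\alpha-\alpha_0|<\delta$, $|c|<\delta^k$, by
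$$\Phi(\alpha,s^k)=\frac1k\sum_{\omega^k=1}\varphi(\alpha,\omega s).$$
Replacing $s$ by $\omega s$ in (3.2) and averaging, we obtain
$$\Phi(\alpha,g(\alpha))=\alpha-\alpha_0$$
for $\alpha$ near $\alpha_1$. Both sides are holomorphic on $\Delta$, so this identity holds throughout $\Delta$. Since $g$ has a double zero at $\alpha_0$,
$$\varphi(\alpha,0)=\Phi(\alpha,0)=\alpha-\alpha_0+O(|\alpha-\alpha_0|^2).$$
This is negative for real $\alpha$ slightly less than $\alpha_0$, contradicting (3.1). □

**Corollary 3.2.** *The compact convex semialgebraic set $\operatorname{conv}\Sigma_+$, which lies in an affine space of dimension $11$, is not a hyperbolic shadow.*

*Proof.* Otherwise, by Lemma A.3, it would be a linear image of a base of a hyperbolicity cone. Such cones are semialgebraic and nice by Lemma A.1. □

## 4. Four constraints

Write the points of $\mathbb R^{22}$ in three blocks, and let $J$ shift each block to the left:
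$$u=(\xi_1,\dots,\xi_7;\ \eta_0,\dots,\eta_6;\ \zeta_0,\dots,\zeta_7),$$
$$Ju=(\xi_2,\dots,\xi_7,0;\ \eta_1,\dots,\eta_6,0;\ \zeta_1,\dots,\zeta_7,0).$$
Put $M=2I+J$ and $l=2+\xi_1$, and define
$$E=\{u\mid \|u\|^2\le1,\ \|Mu\|^2\le l^2\},\qquad q(u)=l-\langle u,Mu\rangle. \tag{4.1}$$

We have $\|Mu\|\ge\|u\|\ge|\xi_1|$. If the second inequality is an equality, then $Mu=2u$. Hence the form $\|Mu\|^2-\xi_1^2$ is positive definite, and $E$ is the intersection of two ellipsoids. Both inequalities in (4.1) are strict at the origin. On $E$ we have $1\le l\le3$ and $0\le q\le6$.

The residual $r=Mu-lu=Ju-\xi_1u$ satisfies the identity
$$2l\,q(u)=\|r\|^2+l^2(1-\|u\|^2)+(l^2-\|Mu\|^2). \tag{4.2}$$
Thus, at points of $E$ where $q$ is small, each block of $u$ is close to a geometric progression with ratio $\xi_1$. A suitable rescaling will turn these progressions into the monomials of section 3.

**Proposition 4.1.** *Let $S\subset E\times\mathbb R$ be compact. Assume that $t\ge q(u)$ for all $(u,t)\in S$, and that for every $u\in E$ there is $(u,t)\in S$ with $t\le q(u)+q(u)^2$. Then $C=\operatorname{cone}(\{1\}\times S)$ has no proper hyperbolic lift.*

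*Proof. Step 1: rescaling.* Denote the homogenizing coordinate by $\xi_0$. For small $\varepsilon>0$, put $\rho=\varepsilon^{9/8}$. Define a linear map $P_\varepsilon:(\xi_0,u,t)\mapsto(X,Y,T)\in\mathbb R^{12}$ by
$$X_k=\rho^{-k}\sum_{j=0}^k\binom kj(-\varepsilon)^{k-j}\xi_j,\qquad Y_k=\rho^{-k}\sum_{j=0}^k\binom kj(-\varepsilon)^{k-j}\eta_j,\qquad T=\frac{4t}{\varepsilon^{14}}.$$
For $(u,t)\in S$, write
$$a=\xi_1,\qquad b=\eta_0,\qquad \alpha=\frac{a-\varepsilon}{\rho},\qquad \tau=\frac{4t}{\varepsilon^{14}}.$$
Then $|a|,|b|\le1$ and $\tau\ge0$. By (4.2),
$$\|r\|^2\le2(2+a)t=(1+a/2)\,\varepsilon^{14}\tau. \tag{4.3}$$

The differences $\xi_{j+1}-a\xi_j$ and $\eta_{j+1}-a\eta_j$ within the blocks are components of $r$. With $\xi_0=1$, induction gives
$$|\xi_j-a^j|\le j\|r\|,\qquad |\eta_j-a^jb|\le j\|r\|.$$
Since $\rho^{-6}\varepsilon^7=\varepsilon^{1/4}$, the binomial formula and (4.3) yield, uniformly on $S$,
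$$P_\varepsilon(1,u,t)=\mu(\alpha,b,\tau)+O(\varepsilon^{1/4}\sqrt\tau).$$
Hence $\nu\circ P_\varepsilon$ is positive on $C\setminus\{0\}$ for small $\varepsilon$, and
$$\frac{P_\varepsilon(1,u,t)}{\nu(P_\varepsilon(1,u,t))}=\frac{\mu(\alpha,b,\tau)}{1+\alpha^6+\tau}+O(\varepsilon^{1/4}) \tag{4.4}$$
uniformly on $S$.

Let $\Sigma_\varepsilon$ be the set of left-hand sides of (4.4) as $(u,t)$ ranges over $S$. These sets are compact and uniformly bounded. Along some sequence $\varepsilon\to0$, they converge in the Hausdorff metric to a compact set $\Sigma$.

*Step 2: $\Sigma\subset\Sigma_+$.* Take a convergent sequence of points (4.4) with $\varepsilon\to0$. If $\alpha^6+\tau$ is unbounded along it, the limit lies in $\Sigma_\infty$. Otherwise we may assume that $(\alpha,b,\tau)$ converges, and then $a/\varepsilon\to1$. With the convention $\eta_7=0$,
$$-a^7b=\sum_{j=0}^6a^{6-j}(\eta_{j+1}-a\eta_j).$$
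The Cauchy–Schwarz inequality and (4.3) give
$$a^{14}b^2\le(1+a^2+\dots+a^{12})(1+a/2)\,\varepsilon^{14}\tau .$$
In the limit $b^2\le\tau$, as required.

*Step 3: $\Sigma_-\subset\Sigma$.* Fix $\alpha\in\mathbb R$ and $|b|<1$. Put $a=\varepsilon+\rho\alpha$, which is positive for small $\varepsilon$. For $|\theta|\le a^{11}$, define $u$ by
$$\xi_1=a,\qquad \xi_j=a^{j-2}(a^2+\theta)\ \ (j\ge2),\qquad \eta_j=a^jb,\qquad \zeta_j=a^j\sigma,$$
where $\sigma\in[0,1]$ is chosen so that $\|u\|=1$. This is possible for small $\varepsilon$, and $\sigma$ is continuous in $\theta$.

The components of $r$ in the positions of $\xi_1,\xi_7,\eta_6,\zeta_7$ are
$$\theta,\qquad -a^6(a^2+\theta),\qquad -a^7b,\qquad -a^8\sigma,$$
and all other components vanish. Therefore, uniformly in $\theta$,
$$\langle u,r\rangle=a\theta+O(a^{13}),\qquad \|r\|^2=a^{14}b^2+O(a^{16}).$$
It follows that
$$\|Mu\|^2-l^2=2l\langle u,r\rangle+\|r\|^2=2la\theta+O(a^{13}).$$
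For small $\varepsilon$, this expression has opposite signs at $\theta=\pm a^{11}$, so it vanishes for some $\theta$. For that value $u\in E$, and (4.2) gives
$$q(u)=\frac{\|r\|^2}{2l}=\frac{a^{14}b^2}{4}+O(a^{15}).$$

Choose $(u,t)\in S$ with $q(u)\le t\le q(u)+q(u)^2$. Then $\tau\to b^2$. By (4.4), $\Sigma$ contains the point of $\Sigma_-$ with parameters $(\alpha,b)$. The case $|b|=1$ follows because $\Sigma$ is closed.

*Step 4: conclusion.* Suppose that $C=\pi(K)$ is a proper hyperbolic lift. Then
$$G_\varepsilon=\{z\in K\mid\nu(P_\varepsilon\pi z)=1\}$$
is a base of $K$, and $P_\varepsilon\pi(G_\varepsilon)=\operatorname{conv}\Sigma_\varepsilon$. These images converge to $\operatorname{conv}\Sigma$. By Lemma A.4, $\operatorname{conv}\Sigma$ is a linear image of a base of a hyperbolicity cone. That cone is semialgebraic and nice by Lemma A.1, which contradicts Theorem 3.1. □

We can now prove the main result.

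**Theorem 4.2.** *With the data (4.1), the following statements hold.*

1. *The convex hull of the compact set*
$$S=\{(u,t)\in\mathbb R^{23}\mid \|u\|^2\le1,\ \ \|Mu\|^2\le(2+\xi_1)^2,\ \ q(u)\le t-t^2/32\}$$
*is not a hyperbolic shadow. In particular, it is not semidefinite representable.*

2. *For $x=(\xi_0,u,t)\in\mathbb R^{24}$, let*
$$\begin{aligned}F_1(x)&=-\xi_0,\\ F_2(x)&=\|u\|^2-\xi_0^2,\\ F_3(x)&=\|Mu\|^2-(2\xi_0+\xi_1)^2,\\ F_4(x)&=\xi_0(2\xi_0+\xi_1-t)-\langle u,Mu\rangle+t^2/32.\end{aligned}$$
*These constraints are second-order regular at $\bar x=0$. They admit no exact multiplier rule over any hyperbolicity cone, even if the right-hand side of (1.5) is replaced by its closure.*

*Proof.* For $u\in E$, the smaller root of $t-t^2/32=q(u)$ lies in $[0,16]$. It therefore satisfies $t\le2q(u)$, and hence $t\le q(u)+q(u)^2/8$. Thus Proposition 4.1 applies to $S$. Together with Lemma A.3, it proves the first statement.

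Since $F_1$ is linear and $F_2,F_3,F_4$ are quadratic forms, $H_2=D$. The only feasible point with $\xi_0=0$ is the origin. Hence $H_2=\mathbb R_+(\{1\}\times S)$ and $H_2^*=C^*$, where $C$ is the cone of Proposition 4.1. That proposition and Lemma A.3 exclude a multiplier rule, with or without closure.

It remains to verify (1.3) for $h=(1,u,t)$ with $(u,t)\in S$. Put $v=(0,-u,\sigma)$, where $\sigma$ is to be chosen. For $\xi_0=1$, the functions $F_2,F_3$ are convex in $u$ and negative at $u=0$. Hence $F_i'(h)v<0$ if $i\in\{2,3\}$ and $F_i(h)=0$. If $F_4(h)=0$, then $t\ne16$, because $q\le6$. In this case $\partial F_4/\partial t\ne0$, and we choose $\sigma$ so that $F_4'(h)v<0$.

Take $\bar h=v+\gamma h$ with $\gamma>0$ large. Then
$$F_i''(0)[h,\bar h]=F_i'(h)v+2\gamma F_i(h)<0,\qquad i=2,3,4,$$
and $F'(0)\bar h=(-\gamma,0,0,0)$. Thus (1.3) holds with $\bar\xi=(1,0,0)$. □

*Remark 4.1.* Repeating a constraint gives an example for every $m\ge4$. Since $D$ is a cone, (1.4) is both necessary and sufficient for the origin to minimize a linear objective. So in this example no rule of the form (1.5) over a hyperbolicity cone characterizes optimality, even for linear objectives.

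## 5. Comparisons

We first discuss optimality conditions. Theorem 3.2 of [14] represents the gradient at a local minimizer as
$$f'(\bar x)=(F'(\bar x))^*y_1+(F''(\bar x)[h])^*y_2,$$
where $h$ is a critical direction. Conditions of this kind were extended to more general constraints in [2]. They are bilinear in the unknowns $h$ and $y_2$. Under second-order regularity, Theorem 2.1 describes all admissible gradients by one convex system when $m\le3$. Theorem 4.2 shows that semidefinite or hyperbolic programming cannot always do this when $m\ge4$.

Next, we consider convex hulls of quadratic inequalities. Yildiran [22] gave a semidefinite description for two strict inequalities, and the second half of the proof of Theorem 2.1 is a version of his aggregation argument. Santana and Dey [18] proved second-order cone representability for one quadratic equation over a polytope. For three inequalities, aggregations describe the hull under assumptions that include a positive definite combination of the homogenized forms [5, 9]. Dey, Muñoz, and Serrano [9] also showed that aggregations can fail without that assumption. Their example leaves other descriptions possible, whereas Theorem 4.2 excludes all semidefinite descriptions, with any number of auxiliary variables.

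Scheiderer [21] found the first convex semialgebraic sets without semidefinite representations. Further examples include separable states [10] and copositive matrices [6]. From [10, 21] we take the idea of studying a semialgebraic selection of a lift near a generic point. Fractional powers play a related role in [6]. Real singular points are also known to obstruct particular sum-of-squares relaxations [12, 20].

All these arguments rely on sums of squares, while Theorem 3.1 needs only the extension of nonnegative functionals from faces. For this reason it applies to hyperbolicity cones of every degree. The obstruction of Saunderson [19] applies to hyperbolicity cones when the degrees of the irreducible factors are bounded.

Two cases are not covered by our results. Theorem 4.2 makes no assertion about nonhyperbolic cones, such as the exponential cone. We also leave open the case of two quadratic inequalities combined with arbitrarily many linear ones.

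## 6. Some further developments

### 6.1. The two-trust-region problem

A quadratic function can be minimized over the intersection of two ellipsoids, to a prescribed accuracy, in polynomial time [4]. Successively stronger semidefinite relaxations of this problem have been proposed, e.g., in [1, 8]. The next result shows that no semidefinite relaxation in the variables $(u,uu^\top)$, with a feasible set independent of the objective, is always exact. This remains true with auxiliary variables, and when only the linear part of the objective varies.

**Theorem 6.1.** *For the intersection of ellipsoids $E\subset\mathbb R^{22}$ and the function $q$ in (4.1), neither of the sets*
$$\operatorname{conv}\{(u,t)\mid u\in E,\ t\ge q(u)\},\qquad \operatorname{conv}\{(u,uu^\top)\mid u\in E\}$$
*is a hyperbolic shadow.*

*Proof.* Hyperbolic shadows are preserved by adding variables, imposing linear inequalities, and projecting. Since $q\le6$ on $E$, the part of the first set with $t\le6$ is the convex hull of
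$$\{(u,t)\mid u\in E,\ q(u)\le t\le6\}.$$
By Proposition 4.1 and Lemma A.3, this hull is not a hyperbolic shadow. Hence neither is the first set.

The first set consists of the pairs $(u,t)$ such that $t\ge2+\xi_1-\operatorname{tr}(MU)$ for some $(u,U)$ in the second set. So the second set is not a hyperbolic shadow either. □

### 6.2. Perturbed constraints

The coefficients in Theorem 4.2 are special. Nevertheless, passing to generic coefficients does not give rules of bounded size, even in this fixed dimension.

**Corollary 6.2.** *For every $N$, there is a neighborhood of $(F_2,F_3,F_4)$ in the space of triples of quadratic forms with the following property. No triple in it, taken together with $F_1$, admits an exact multiplier rule at the origin over a hyperbolicity cone of dimension and degree at most $N$.*

*Proof.* Suppose that triples admitting such rules converge to $(F_2,F_3,F_4)$. Let $S_j$ be their feasible sets in the hyperplane $\xi_0=1$. The limiting system has no nonzero solution with $\xi_0=0$. By compactness of the unit sphere, the same holds for large $j$, and the corresponding sets $S_j$ are uniformly bounded. Their limit points lie in $S$.

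The direction $v$ in the proof of Theorem 4.2 shows that strictly feasible points are dense in $S$. Hence $S_j\to S$ in the Hausdorff metric. By Lemmas A.3 and A.4, $\operatorname{conv}S$ is a linear image of a base of a hyperbolicity cone. This contradicts Theorem 4.2. □

## Appendix. Auxiliary results

The first lemma collects published facts.

**Lemma A.1.** *Let $K$ be the hyperbolicity cone of $p$ with respect to $e$.*

1. *$K$ is closed, convex, and semialgebraic, and $e\in\operatorname{int}K$. The polynomial $p$ is hyperbolic with respect to every interior point of $K$, with the same cone. The ordered eigenvalues are Lipschitz functions* [11, 13].
2. *Every face of $K$ is a hyperbolicity cone in its linear span, of degree at most $\deg p$* [16].
3. *$K$ is nice. Indeed, hyperbolicity cones are amenable* [16], *and amenable cones are nice* [15].

It follows that a linear preimage of $K$ is a hyperbolicity cone in its span, of no greater degree. To see this, take the smallest face containing the intersection of $K$ with the range of the map. The range meets the relative interior of this face, so the polynomial of the face, composed with the map, is hyperbolic and defines the preimage.

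The next lemma uses the localization of a hyperbolic polynomial [3].

**Lemma A.2.** *Let $K$ be a hyperbolicity cone and $L$ a subspace. There is a hyperbolicity cone $K'$, of no greater degree, such that $K'\cap L$ is a subspace and $K'+L=\operatorname{cl}(K+L)$.*

*Proof.* We first show that $\operatorname{cl}(K+\mathbb Rz)$ is a hyperbolicity cone for every $z\in K$. Let $z$ have exactly $k$ zero eigenvalues. If $k=0$, this cone is the whole space, which corresponds to a constant polynomial.

Let $k\ge1$. Since the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are Lipschitz,
$$p(z+sv)=s^kp_z(v)+O(s^{k+1}),$$
where $p_z$ is homogeneous of degree $k$ and $p_z(e)\ne0$. Factoring $s^{-k}p(z+s(v-\lambda e))$ shows that the roots of $p_z(v-\lambda e)$ are the limits of $\lambda_i(z+sv)/s$, $i\le k$, as $s\downarrow0$. Thus $p_z$ is hyperbolic. These limits are nonnegative if $v\in K+\mathbb Rz$. If they are all positive, then $z+sv\in K$ for small $s>0$, so $v\in K+\mathbb Rz$. The cone of $p_z$ is therefore $\operatorname{cl}(K+\mathbb Rz)$.

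If $K\cap L$ is not a subspace, choose $z\in K\cap L$ with $-z\notin K$, and replace $K$ by $\operatorname{cl}(K+\mathbb Rz)$. This enlarges the lineality space and preserves $\operatorname{cl}(K+L)$. After finitely many steps we reach a cone $K'$ for which $K'\cap L$ is a subspace. Then $K'+L$ is closed by [17, Corollary 9.1.3]. □

**Lemma A.3.** *Let $\Omega$ be a nonempty compact convex set, let $C=\operatorname{cone}(\{1\}\times\Omega)\subset\mathbb R^n$, and let $K$ be a hyperbolicity cone. Assume that either $\Omega$ has the form (1.6), or*
$$C^*=\operatorname{cl}\{A^*y\mid y\in K^*,\ B^*y=0\}.$$
*Then $C$ has a proper hyperbolic lift. In the second case, the lifting cone can be chosen with dimension at most $n+\dim K$ and degree at most that of $K$.*

*Proof.* In the first case,
$$C=\{(v_0,v)\mid\exists\, w:\ v_0\ge0,\ v_0a_0+Av+Bw\in K\}.$$
Indeed, a solution with $v_0=0$ gives a recession direction $v$ of $\Omega$, so $v=0$. In the second case, duality and Lemma A.2 give
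$$C=\{h\mid Ah\in\operatorname{cl}(K+\operatorname{Im}B)\}=\{h\mid\exists\, w:\ Ah+Bw\in K'\},$$
and we may take $B$ injective. In both cases $C=\pi(K_1)$, where $K_1$ is a linear preimage of a hyperbolicity cone and hence a hyperbolicity cone in its span.

Apply Lemma A.2 in that span with $L=\ker\pi$. Since $C$ is closed, the resulting cone $K_2$ satisfies $\pi(K_2)=C$. Intersecting $K_2$ with a complement of the subspace $K_2\cap\ker\pi$ gives a proper lift. The bounds follow from the construction. □

The next argument normalizes by John's ellipsoid. A related rescaling of semidefinite factorizations appears in [7].

**Lemma A.4.** *Let $G_j$ be bases of hyperbolicity cones of bounded dimension and degree, and let $\pi_j$ be linear maps. If $\pi_j(G_j)$ converges in the Hausdorff metric to a compact set $\Omega$, then $\Omega$ is a linear image of a base of a hyperbolicity cone.*

*Proof.* We may assume that the cones have a common dimension $N+1$ and a common degree. The case $N=0$ is trivial. By John's theorem, we can choose linear coordinates in which $G_j=\{1\}\times W_j$, where $W_j\subset\mathbb R^N$ contains the unit ball and lies in the ball of radius $N$.

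The defining polynomial $p_j$ is hyperbolic with respect to $e=(1,0)$. Normalize it by $p_j(e)=1$. Since $(\|v\|,\pm v)$ belongs to the cone, the eigenvalues of $(0,v)$ lie in $[-\|v\|,\|v\|]$. Hence the polynomials $p_j$ are uniformly bounded on bounded sets. A subsequence converges to a polynomial $p$ with $p(e)=1$. By continuity of roots, $p$ is hyperbolic and the eigenvalues converge locally uniformly.

The gauge of $W_j$ at $v$ is minus the least eigenvalue of $(0,v)$, and it lies between $\|v\|/N$ and $\|v\|$. Thus $G_j$ converges to a base $G$ of the hyperbolicity cone of $p$. The maps $\pi_j$ are uniformly bounded on $\{(1,v)\mid\|v\|\le1\}$, so a subsequence converges to a linear map $\pi$. Then $\Omega=\pi(G)$. □

The last lemma is a standard form of Puiseux's theorem with a parameter.

**Lemma A.5.** *Let $z:(0,1)^2\to\mathbb R^N$ be bounded and semialgebraic. There exist $\alpha_0\in(0,1)$, an integer $k\ge1$, and a map $Z$ holomorphic near $(\alpha_0,0)\in\mathbb C^2$ such that $Z(\alpha,s)=z(\alpha,s^k)$ for real $\alpha$ near $\alpha_0$ and small $s>0$.*

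*Proof.* Each coordinate of $z(\alpha,c)$ satisfies a nontrivial squarefree polynomial equation with coefficients in $\mathbb R[\alpha,c]$. Multiply together the leading coefficients and discriminants of these equations and a nonzero polynomial that vanishes at the discontinuities of $z$. Write the product as $c^jR(\alpha,c)$ with $R(\alpha,0)\not\equiv0$, and choose $\alpha_0\in(0,1)$ with $R(\alpha_0,0)\ne0$.

Over a small bidisc around $(\alpha_0,0)$ with $\{c=0\}$ removed, the roots of each equation form an unramified covering. For a suitable $k$, the substitution $c=s^k$ makes all the roots single-valued and holomorphic, with at worst poles along $s=0$. By continuity, each coordinate of $z(\alpha,s^k)$ agrees with one of these roots for real $\alpha$ and $s>0$. Since $z$ is bounded, the coefficients of the negative powers of $s$ vanish for real $\alpha$, and hence identically. □
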